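# Error Feedback on Arbitrarily Heterogeneous Data: Optimal Rates for General Compressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantee of Stich (2020) for distributed SGD with error feedback deteriorates polynomially with the dissimilarity of the local gradients. That work leaves open whether data-independent rates are possible for general compressors and function classes. We show that they are. With $n$ workers and arbitrary $\delta$-contractive compressors, we attain the optimal uncompressed rates for strongly convex, convex and non-convex problems, with only the noise-free term multiplied by $O(\delta^{-1}\log 2n)$. The local functions need not be smooth, convex or similar.

For strongly convex problems we prove a matching lower bound that holds for all randomized algorithms. It shows that any positive amount of dissimilarity forces the factor $\log n$ at high accuracy.

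## 1 Introduction

A server and $n$ workers want to solve

$$f^\star:=\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big].$$

Worker $i$ can sample gradients of $f_i$ with variance at most $\sigma^2$, and its messages to the server pass through a compressor of quality $\delta\in(0,1]$. Two parameters $\zeta,Z$ measure how much the local gradients differ (Section 3).

Let $f$ be $L$-smooth and $\mu$-strongly convex, and put $\kappa=L/\mu$. Stich (2020) proved that error feedback reaches accuracy $\epsilon$ in the following number of rounds:

$$\text{D-EF-SGD:}\qquad \tilde O\Big(\frac{\sigma^2}{\mu n\epsilon}+\frac{\sqrt L\,(\sigma+\zeta/\sqrt\delta)}{\mu\sqrt{\delta\epsilon}}+\frac{\kappa Z}{\delta}\Big).$$

That paper offers two remedies for the dependence on the data. Bias correction requires smooth convex $f_i$ and a second, unbiased compressor. The other remedy requires all workers to use the same linear compressor.

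Our first contribution needs neither restriction. For $\|x_0-x_\star\|\le R_0$ we obtain

$$\text{Algorithm 2:}\qquad O\Big(\frac{\sigma^2}{\mu n\epsilon}+\frac{\log(2\min\{n,H\})}{\delta}\sqrt\kappa\,\log\frac{\mu R_0^2}{\epsilon}\Big),\qquad H:=Z^2+\frac{\zeta^2+\sigma^2}{\mu\epsilon}.$$

Throughout, $O$, $\Omega$ and $\Theta$ hide only absolute constants. The value $H=\infty$ is allowed, so no dissimilarity bound is needed. The $\epsilon^{-1/2}$ term has disappeared, $\kappa$ has become $\sqrt\kappa$, and convergence is linear whenever $\sigma=0$. Data-independent rates also hold for convex and non-convex $f$.

The method rests on the fact that the server only needs the *sum* of the local vectors. Each worker reduces its vector modulo a grid before compressing it, and the grid width follows the size of the sum. The size of the individual vectors then plays no role.

Our second contribution is a lower bound. Let $n\ge2$, $\kappa\ge104$ and $\delta\le\frac12$. For every $\zeta>0$, every $Z\geq1$ and all sufficiently small $\epsilon$, the optimal number of rounds under the assumptions of the D-EF-SGD theorem is

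$$\Theta\Big(\frac{\sigma^2}{\mu n\epsilon}+\frac{\log n}{\delta}\sqrt\kappa\,\log\frac{\mu R_0^2}{\epsilon}\Big).$$

## 2 Related Work

Error feedback goes back to Seide et al. (2014). We use the virtual iterates of Stich et al. (2018) and Stich and Karimireddy (2020). Heterogeneity has mostly been handled by learning local gradient shifts, as in DIANA (Mishchenko et al., 2019), bias-corrected error feedback (Stich, 2020; Gorbunov et al., 2020), EF21 (Richtárik et al., 2021) and EControl (Gao et al., 2024). These analyses rely on smoothness of the local functions. Berg Thomsen et al. (2026) give tight analyses of specific error-feedback schemes.

Among accelerated methods, ADEF (Gao et al., 2025) treats convex problems, and our Lemma 5 follows its way of combining momentum with error feedback. The strongest earlier rates known to us are those of NEOLITHIC (Huang et al., 2022; He et al., 2023), from which we take repeated compression of a residual. It assumes that each $f_i$ is $L$-smooth, and (strongly) convex in the (strongly) convex case. It is tuned with a bound on the heterogeneity, and it loses a factor $\log(1/\epsilon)$ on convex and non-convex problems. He et al. (2023) also prove the lower bound $\Omega(\delta^{-1}\sqrt\kappa\log(1/\epsilon))$ for zero-respecting algorithms.

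Decoding a sum without decoding its terms is an idea of Körner and Marton (1979), carried over to lattices by Krithivasan and Pradhan (2009). The closest precursor of our Algorithm 1 is due to Bonawitz et al. (2019). They combine random rotations (Suresh et al., 2017), modular wrapping and an adaptive range for secure aggregation, and leave the effect on convergence open. What we add is a contraction guarantee for arbitrary inputs and compressors, at a cost that telescopes over iterations. Adaptive ranges are also familiar from quantized control (Brockett and Liberzon, 2000). The modulo quantizers of Lu and De Sa (2020) and Mayekar et al. (2021) exploit that two vectors are close, which we do not assume.

Our lower bound starts from Nesterov's (2004) chain, with random directions and dead zones as in Woodworth and Srebro (2016) and a radial map as in Carmon et al. (2020). We mask its links by zero-sum noise, a device from secure aggregation (Bonawitz et al., 2017).

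**Table 1.** Rounds for strongly convex $f$, omitting the common term $\sigma^2/(\mu n\epsilon)$. Here $\tilde L^2=\frac1n\sum_iL_i^2$, and $\tau_m=O(\delta^{-1}\log2m)$ is defined in (3).

| Method | Requirements on the $f_i$ | Rounds |
|---|---|---|
| D-EF-SGD | dissimilarity (1) | $\tilde O\big(\frac{\sqrt L(\sigma+\zeta/\sqrt\delta)}{\mu\sqrt{\delta\epsilon}}+\frac{\kappa Z}\delta\big)$ |
| with bias correction (extra $\omega$-quantizer) | $L$-smooth, convex | $\tilde O\big(\frac{\sqrt L\sigma}{\mu\sqrt{\delta\epsilon}}+\frac{\omega+\kappa}\delta\big)$ |
| EControl | $L_i$-smooth | $\tilde O\big(\frac{\sqrt L\sigma}{\mu\delta^2\sqrt\epsilon}+\frac{\tilde L}{\mu\delta}\big)$ |
| NEOLITHIC | $L$-smooth, $\mu$-strongly convex | $\tilde O\big(\frac{\sqrt\kappa}\delta\log\frac1\epsilon\big)$ |
| Theorem 2 | none | $O\big(\tau_n\sqrt\kappa\log\frac{\mu R_0^2}\epsilon\big)$ |
| Theorem 2 | dissimilarity (1) | $O\big(\tau_{\min\{n,H\}}\sqrt\kappa\log\frac{\mu R_0^2}\epsilon\big)$ |

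## 3 Assumptions

### 3.1 Regularity

The $f_i$ are differentiable, and $\nabla f$ is $L$-Lipschitz. Convexity is only ever asked of $f$. In the convex cases there is a minimizer $x_\star$ with $\|x_0-x_\star\|\le R_0$. In the non-convex case $f(x_0)-\inf f\le F_0$. The algorithms may use the problem constants.

### 3.2 Noise

An oracle call of worker $i$ at $x$ returns $\nabla f_i(x)+\xi$. Given the past, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$, and the noise of different workers is independent.

### 3.3 Gradient Dissimilarity

The assumption of Stich (2020) is that, for some $\zeta\ge0$ and $Z\ge1$,

$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)\|^2\le\zeta^2+Z^2\|\nabla f(x)\|^2\qquad\text{for all }x.\tag{1}$$

For us it is optional. Without it we set $H=\infty$.

### 3.4 Compressors and Rounds

A $\delta$-compressor is a possibly random map with

$$\mathbb E\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2\qquad\text{for all }v\in\mathbb R^d.\tag{2}$$

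Each call must satisfy (2) given the past. The compressors of different workers may differ and may be dependent.

In one *round*, the server broadcasts without compression, and then each worker makes at most one oracle call and sends at most one message $\mathcal C(v)$. Every call of $\mathcal C$ counts as a message. For $m\ge1$ put

$$\tau_m:=1+\frac{\ln 2m}{\ln\frac1{1-\delta}},\tag{3}$$

with $\tau_m=1$ if $\delta=1$. Always $\tau_m=O(\delta^{-1}\log2m)$, and this order is exact for $\delta\le\frac12$.

The routine $\mathrm{Send}(v,\theta)$ of Huang et al. (2022) starts from $r_0=v$, sends $\mathcal C(r_l)$, and sets $r_{l+1}=r_l-\mathcal C(r_l)$. It stops at the first $l\ge1$ with $(1-\delta)^l\le\theta^2$. By (2), the sum $\hat v=v-r_l$ of its messages satisfies

$$\mathbb E\|\hat v-v\|^2\le\theta^2\|v\|^2.\tag{4}$$

For $\theta=2^{-h}/m$ with $h,m\ge1$, it takes at most $2h\tau_m$ rounds, because $2^hm\le(2m)^h$.

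## 4 Folding for Data-Independent Rates

### 4.1 Folded Averaging, Algorithm 1

Let $\operatorname{fold}(z)=z-\lfloor z+\frac12\rfloor\in[-\frac12,\frac12)$, applied to each coordinate. This map is $1$-periodic, and $|\operatorname{fold}(z)|\le|z|$.

Suppose worker $i$ holds $z^i\in\mathbb R^k$ with $k\in\{1,d\}$; scalars travel in the first coordinate. In $\mathrm{ModSum}((z^i)_i,\theta)$, each worker runs $\mathrm{Send}(\operatorname{fold}(z^i),\theta/n)$, and the server folds the sum of what it receives. By periodicity, (4) and $\|\sum_i v_i\|^2\le n\sum_i\|v_i\|^2$,

$$\mathrm{ModSum}((z^i)_i,\theta)=\operatorname{fold}\Big(\sum_iz^i+\eta\Big)\quad\text{with}\quad\mathbb E\|\eta\|^2\le\theta^2k.\tag{5}$$

For $\theta\le\frac12$ this takes at most $2\tau_n\log_2(1/\theta)$ rounds, whatever the size of the $z^i$.

To use (5) we need the scale of the sum, and we need to spread the sum evenly over the coordinates. Let $W_{jk}=d^{-1/2}\big(\cos\frac{2\pi jk}d+\sin\frac{2\pi jk}d\big)$ be the Hartley matrix. It is orthogonal and $W_{jk}^2\le2/d$. Put $\Gamma=2^{11}$ and $M_k=\Gamma^{2^k}$.

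> **Algorithm 1: $\mathrm{Avg}(p^1,\dots,p^n;s)$.** Worker $i$ holds $p^i\in\mathbb R^d$, and $s>0$ is a guess of the scale.
>
> 1. The server broadcasts $h\sim\mathcal N(0,I_d)$.
> 2. For $k=0,1,\dots$ compute $\hat u_k=M_k^2\cdot\mathrm{ModSum}\big(\big(\tfrac{\langle h,p^i\rangle}{nsM_k^2}\big)_i,\,M_k^{-3}\big)$. Stop at the first $k=\ell$ with $|\hat u_k|\le M_k$.
> 3. The server broadcasts $S=s\max\{1,|\hat u_0|,\dots,|\hat u_\ell|\}$ and a diagonal matrix $D$ of independent uniform signs. Put $U=WD$ and $\Delta=\Gamma^2S/\sqrt d$.
> 4. The server broadcasts and returns $\hat p=\Delta\,U^\top\mathrm{ModSum}\big(\big(\tfrac{Up^i}{n\Delta}\big)_i,\,\Gamma^{-3}\big)$ and $s_+=S/\Gamma$.

The next lemma says that Algorithm 1 acts like a single compressor applied to the mean. A bar denotes the average over workers. The proof is in Appendix A.

**Lemma 1 (Folded averaging).** *For all $p^1,\dots,p^n\in\mathbb R^d$ and $s>0$, Algorithm 1 stops almost surely and*

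$$\mathbb E\big[\|\hat p-\bar p\|^2+s_+^2\big]\le\tfrac1{20}\big(\|\bar p\|^2+s^2\big).$$

*It uses at most $\tau_n\big(396+24\log_2(s_+/s)\big)$ rounds.*

### 4.2 Accelerated Error Feedback, Algorithm 2

Algorithm 2 has two modes. The folded mode works for all data. The plain mode is D-EF-SGD with momentum and repeated compression, and we use it only when $H<n$.

> **Algorithm 2.** Input: $x_0$, $s_0>0$, length $N$, batch size $B$, weights $\gamma_t,\alpha_t$. Set $v_0=x_0$ and $e_0^i=0$. For $t=0,\dots,N-1$:
>
> 1. Set $y_t=(1-\alpha_t)x_t+\alpha_tv_t$.
> 2. Worker $i$ averages $B$ oracle calls at $y_t$ to get $g_t^i$, and sets $p_t^i=e_t^i+\gamma_tg_t^i$.
> 3. *Folded mode:* $(\hat p_t,s_{t+1})=\mathrm{Avg}(p_t^1,\dots,p_t^n;s_t)$ and $e_{t+1}^i=p_t^i-\hat p_t$.
>
>    *Plain mode:* $\hat p_t^i=\mathrm{Send}(p_t^i,\frac1{32H})$, $\hat p_t=\frac1n\sum_i\hat p_t^i$ and $e_{t+1}^i=p_t^i-\hat p_t^i$.
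> 4. Set $v_{t+1}=v_t-\hat p_t$ and $x_{t+1}=y_t-\alpha_t\hat p_t$.

In folded mode all workers subtract the same vector $\hat p_t$. The individual errors $e_t^i$ may grow, but only their mean enters the analysis.

**Theorem 2 (Strongly convex case).** *Let $f$ be $L$-smooth and $\mu$-strongly convex, and let $0<\epsilon\le\mu R_0^2/2$. With the parameters, restarts and stopping rule of Section 4.4, Algorithm 2 returns $x_{\rm out}$ with $\mathbb Ef(x_{\rm out})-f^\star\le\epsilon$. On every run, each worker uses at most*

$$O\Big(\frac{\sigma^2}{\mu n\epsilon}+\sqrt\kappa\log\frac{\mu R_0^2}\epsilon\Big)\ \text{oracle calls}\quad\text{and}\quad O\Big(\tau_{\min\{n,H\}}\sqrt\kappa\log\frac{\mu R_0^2}\epsilon\Big)\ \text{messages}.$$

*The number of rounds is at most the sum of these two numbers.*

**Theorem 3 (Convex and non-convex cases).** *Let $f$ be $L$-smooth; (1) is not assumed. With the parameters of Appendix B, the folded mode has the following guarantees.*

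*(a) If $f$ is convex and $\epsilon\le LR_0^2$, then $\mathbb Ef(x_{\rm out})-f^\star\le\epsilon$ after $O\big(\frac{\sigma^2R_0^2}{n\epsilon^2}+\tau_n\sqrt{LR_0^2/\epsilon}\big)$ rounds.*

*(b) If $\epsilon\le LF_0$, then $\mathbb E\|\nabla f(x_{\rm out})\|^2\le\epsilon$ after $O\big(\frac{\sigma^2LF_0}{n\epsilon^2}+\tau_n\frac{LF_0}\epsilon\big)$ rounds.*

### 4.3 Discussion

**Dependence on the data.** In folded mode, neither the parameters nor the bounds depend on how $f$ is split into the $f_i$, not even logarithmically. No uncompressed first message is needed. This answers the question in the conclusion of Stich (2020).

**Bits.** The method does not hide information in the digits of real numbers. Property (5) also holds if $\mathrm{Send}$ is replaced by rounding to a grid of width $\theta/n$. The folded mode then uses $O(d\log2n)$ uplink bits per worker and iteration, averaged over the run.

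**Practical limitations.** The constants are large. Like NEOLITHIC, the method uses mini-batches and several messages per step. With top-$k$ compression, one step can therefore cost as much as a full vector (cf. Gao et al., 2025). Our results concern what can be guaranteed from (2) alone.

### 4.4 Convergence Proof

In both modes $\bar e_{t+1}=\bar p_t-\hat p_t$. Hence the virtual iterate $\tilde v_t:=v_t-\bar e_t$ satisfies

$$\tilde v_{t+1}=\tilde v_t-\gamma_t\bar g_t.\tag{6}$$

Put $Q_t=\gamma_t^2\,\mathbb E\|\nabla f(y_t)\|^2$. Let $E_t=\mathbb E[\|\bar e_t\|^2+s_t^2]$ in folded mode and $E_t=\frac1n\sum_i\mathbb E\|e_t^i\|^2$ in plain mode. In both modes $\mathbb E\|\bar e_t\|^2\le E_t$.

Fix a number $\nu^2$ with

$$\nu^2\ge\frac{\sigma^2}{nB},\qquad\text{and in plain mode also}\qquad\nu^2\ge\frac{\mu\epsilon}{25}.\tag{7}$$

**Bound on the error.** Both modes obey the same recursion.

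**Lemma 4.** *With $P_t:=2E_t+2Q_t+\gamma_t^2\nu^2$, we have $E_{t+1}\le P_t/20$ and $\mathbb E\|\hat p_t\|^2\le2P_t$.*

*Proof.* Separating the noise gives

$$\mathbb E\|\bar p_t\|^2\le2\,\mathbb E\|\bar e_t\|^2+2Q_t+\gamma_t^2\nu^2\le P_t.$$

In folded mode the first inequality also gives $\mathbb E[\|\bar p_t\|^2+s_t^2]\le P_t$, and we apply Lemma 1 conditionally.

In plain mode, (4), (1) and the definition of $H$ give

$$E_{t+1}\le\frac{2E_t+2Z^2Q_t+\gamma_t^2(2\zeta^2+\sigma^2)}{1024H}\le\frac{2E_t+2Q_t+2\gamma_t^2\mu\epsilon}{1024}\le\frac{P_t}{20}.$$

Finally, $\hat p_t=\bar p_t-\bar e_{t+1}$, so $\mathbb E\|\hat p_t\|^2\le(1+20^{-1/2})^2P_t\le2P_t$. ∎

**Descent for convex functions.** Choose

$$\gamma=\frac1{32L},\qquad\gamma_t=\gamma(t+1),\qquad A_t=\frac{\gamma t(t+1)}2,\qquad\alpha_t=\frac{\gamma_t}{A_{t+1}}.\tag{8}$$

**Lemma 5 (Lyapunov function).** *Let $f$ be convex and $L$-smooth, and put*

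$$\Psi_t=A_t\big(\mathbb Ef(x_t)-f^\star\big)+\tfrac12\mathbb E\|\tilde v_t-x_\star\|^2+\tfrac14E_t.$$

*Then $\Psi_{t+1}\le\Psi_t+\gamma_t^2\nu^2$.*

*Proof.* Write $q=\gamma_t\nabla f(y_t)$. We have $A_{t+1}=A_t+\gamma_t$ and $A_{t+1}y_t=A_tx_t+\gamma_tv_t$, so convexity gives

$$A_{t+1}f(y_t)\le A_tf(x_t)+\gamma_tf^\star+\langle q,v_t-x_\star\rangle.$$

Since $L\gamma_t^2/A_{t+1}\le\frac1{16}$, smoothness gives

$$A_{t+1}f(x_{t+1})\le A_{t+1}f(y_t)-\langle q,\hat p_t\rangle+\tfrac1{32}\|\hat p_t\|^2.$$

By (6),

$$\tfrac12\mathbb E\|\tilde v_{t+1}-x_\star\|^2\le\tfrac12\mathbb E\|\tilde v_t-x_\star\|^2-\mathbb E\langle q,\tilde v_t-x_\star\rangle+\tfrac12Q_t+\tfrac12\gamma_t^2\nu^2.$$

The three inner products add up to $\langle q,\bar e_t-\hat p_t\rangle=\langle q,\bar e_{t+1}-\gamma_t\bar g_t\rangle$. Its expectation is at most $\frac14Q_t+E_{t+1}-Q_t$. With Lemma 4 we get

$$\begin{aligned}\Psi_{t+1}-\Psi_t&\le-\tfrac14Q_t-\tfrac14E_t+\tfrac54E_{t+1}+\tfrac1{16}P_t+\tfrac12\gamma_t^2\nu^2\\&\le-\tfrac14Q_t-\tfrac14E_t+\tfrac18P_t+\tfrac12\gamma_t^2\nu^2=\tfrac58\gamma_t^2\nu^2.\qquad∎\end{aligned}$$

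A *stage of radius $R$* is a run of Algorithm 2 with (8) and

$$\nu^2=\frac{R^2}{4\gamma^2N^3},\qquad B=\max\Big\{1,\Big\lceil\frac{\sigma^2}{n\nu^2}\Big\rceil\Big\}.$$

Suppose that (7) holds and that the stage starts with $\mathbb E\|x_0-x_\star\|^2\le R^2$ and $E_0\le R^2$. Lemma 5 then gives $\Psi_N\le\frac34R^2+\nu^2\gamma^2N^3=R^2$. Therefore

$$\mathbb Ef(x_N)-f^\star\le\frac{64LR^2}{N^2},\qquad E_N\le4R^2,\qquad NB\le N+\frac{\sigma^2N^4}{256\,nL^2R^2}.\tag{9}$$

*Proof of Theorem 2.* We restart as in Ghadimi and Lan (2013). Let

$$N=\lceil16\sqrt\kappa\rceil\le17\sqrt\kappa,\qquad K=\lceil\log_2(\mu R_0^2/\epsilon)\rceil,\qquad R_k^2=2^{-k}R_0^2.$$

Run stages of radius $R_0,\dots,R_{K-1}$, in plain mode if $H<n$ and in folded mode otherwise. The first stage starts from $x_0$ and $s_0=R_0$. Each later stage starts from the last iterate of its predecessor, with the errors reset to zero and, in folded mode, the last scale divided by $4$.

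*Accuracy.* For $k<K$ we have $\mu R_k^2\ge\epsilon$. Hence $\nu^2\ge\frac{256}{17^3}\mu^2R_k^2\ge\mu\epsilon/25$, and (7) holds. By (9), stage $k$ ends with expected suboptimality at most $\mu R_k^2/4$. By strong convexity, its expected squared distance to $x_\star$ is then at most $R_{k+1}^2$. The next stage also has $E_0\le R_k^2/4\le R_{k+1}^2$. By induction, the final suboptimality is at most $\mu R_K^2/2\le\epsilon/2$.

*Oracle calls.* Summing (9) gives $KN+O\big(\frac{\sigma^2}{n\mu^2}\sum_{k<K}R_k^{-2}\big)=O\big(KN+\frac{\sigma^2}{\mu n\epsilon}\big)$ calls.

*Messages.* The plain mode sends at most $10\tau_HKN$ messages. In folded mode the logarithms in Lemma 1 telescope. If $s_{\rm end}$ is the final scale, the total is at most

$$\tau_n\big(396KN+48K+24\log_2(s_{\rm end}/R_0)\big).$$

By (9), $\mathbb Es_{\rm end}^2\le4R_0^2$. Since $N\ge16$, Markov's inequality shows that the total exceeds $423\tau_nKN$ with probability at most $4^{1-KN}$.

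If this budget is about to be exceeded, we stop and output the initial point. This raises the expected error by at most

$$4^{1-KN}\,\frac{LR_0^2}2\le4^{1-KN}\,\frac{N^2\,2^K}{512}\,\epsilon\le\frac\epsilon2,$$

where we used $N^22^K\le2^{N+K}\le4^{KN}$. ∎

## 5 A Matching Lower Bound

### 5.1 Results

In this section an algorithm is any measurable protocol in the round model of Section 3.4. It may use shared randomness and all problem constants. We impose no span or zero-respecting condition.

**Theorem 6 (Lower bound).** *There is an absolute constant $C_0$ such that the following holds. Let $\kappa\ge104$, $R>0$ and $\delta\in(0,1]$, and let $T\ge1$ and $2\le m\le n$ be integers. Then there are a dimension $d$ and $\delta$-compressors such that, for every $T$-round algorithm with exact gradients, there are functions $f_i$ with these properties:*

1. *$f$ is $L$-smooth and $\mu$-strongly convex, and $\|x_0-x_\star\|\le R$.*
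2. *$\|\nabla f_i(x)-\nabla f(x)\|\le C_0m\kappa^5\min\{\mu R,\|\nabla f(x)\|\}$ for all $i$ and $x$.*
3. *$\displaystyle\mathbb Ef(x_{\rm out})-f^\star\ge\frac{\mu R^2}{12}\exp\Big(-\frac{29}{\sqrt\kappa}\Big\lceil\frac{6T}{\tau_m}\Big\rceil\Big)$.*

*For $m=n$ the compressors of different workers are independent.*

The proof is in Appendix C. Each new direction of the hard function is split into $m$ noisy shares, and the compressors erase messages at random. No progress is possible until all shares have arrived, which takes about $\tau_m$ rounds.

**Corollary 7.** *There is an absolute constant $C$ such that the following holds. Put $H_0=Z^2+\zeta^2/(\mu\epsilon)$. Let $n\ge2$, $\kappa\ge104$, $\epsilon\le\mu R_0^2/C$ and $H_0\ge C\kappa^{20}$. An algorithm that reaches accuracy $\epsilon$ on all strongly convex instances satisfying (1), in all dimensions and for all $\delta$-compressors, needs*

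$$\Omega\Big(\frac{\sigma^2}{\mu n\epsilon}+\tau_{\min\{n,H_0\}}\sqrt\kappa\,\log\min\Big\{\frac{\mu R_0^2}\epsilon,H_0\Big\}\Big)$$

*rounds. If $Z^2\ge H_0/2$, the last minimum can be replaced by $\mu R_0^2/\epsilon$.*

*Proof.* Take $m=\min\{n,\lfloor H_0^{1/8}\rfloor\}$ and $Y=C_0m\kappa^5$. Then $\tau_m\ge\frac19\tau_{\min\{n,H_0\}}$. For large $C$ we have $m\ge2$, $Y^2\le\frac12H_0^{3/4}$ and $1+Y^2\le H_0/2$. Recall that

$$\frac1n\sum_i\|\nabla f_i\|^2=\|\nabla f\|^2+\frac1n\sum_i\|\nabla f_i-\nabla f\|^2.$$

If $Z^2\ge H_0/2$, the instances of Theorem 6 with $R=R_0$ therefore satisfy (1). Otherwise $\zeta^2/(\mu\epsilon)\ge H_0/2$. In that case they satisfy (1) for $R=\min\{R_0,\zeta/(\mu Y)\}$, and $\mu R^2/\epsilon\ge\min\{\mu R_0^2/\epsilon,H_0^{1/4}\}$.

In both cases, accuracy $\epsilon$ requires $\lceil6T/\tau_m\rceil\ge\frac{\sqrt\kappa}{29}\ln\frac{\mu R^2}{12\epsilon}$. The right side is at least $2$ for large $C$, which gives the second term.

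The first term is classical. Let all $f_i$ equal $\frac\mu2(x-r)^2$, or let all equal $\frac\mu2(x+r)^2$, with $r^2=8\epsilon/\mu$ and Gaussian noise. Accuracy $\epsilon$ identifies the sign with probability at least $\frac34$. The Kullback–Leibler divergence between the two transcripts is at most $16nT\mu\epsilon/\sigma^2$, and Pinsker's inequality forces it to be at least $\frac12$. ∎

### 5.2 Discussion

**Where the bounds match.** Let $n\ge2$ and $\kappa\ge104$. For any $\zeta>0$, $Z\ge1$ and $\sigma\ge0$, Theorem 2 and Corollary 7 give the minimax rate

$$\Theta\Big(\frac{\sigma^2}{\mu n\epsilon}+\tau_n\sqrt\kappa\log\frac{\mu R_0^2}\epsilon\Big)\quad\text{for}\quad\epsilon\le\min\Big\{\frac{\mu R_0^2}C,\ \frac{\zeta^2}{\mu\max\{n,C\kappa^{20}\}},\ \frac{\zeta^4}{\mu^3R_0^2}\Big\}.$$

Without a dissimilarity bound, this rate holds for all $\epsilon\le\mu R_0^2/C$. The intermediate factor $\tau_H$ for $H<n$ is also optimal in the range of Corollary 7, for example when $\zeta\ge\max\{\sigma,\mu R_0\}$.

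Theorem 6 with $m=n$ and $\sqrt\kappa=29\lceil6T/\tau_n\rceil$ shows that the second term of Theorem 3(a) is optimal when $\epsilon/(LR_0^2)$ is below an absolute constant.

**Linear compressors.** If all workers apply the same linear compressor, then $\mathrm{Send}$ commutes with averaging. The plain mode with accuracy $\theta=\frac15$ then satisfies Lemma 4 with $E_t=\mathbb E\|\bar e_t\|^2$, at $O(\tau_1)$ messages per step. For $\delta\le\frac12$, general compressors thus cost an extra factor of order $\log n$.

**What is not covered.** Our hard local functions are not required to be convex or $L$-smooth. We do not claim that $\log n$ is necessary under those stronger assumptions. We also prove no lower bound matching Theorem 3(b).

## 6 Conclusion

With general contractive compressors, data heterogeneity costs at most a factor $O(\log 2n)$ in messages and only a constant factor in oracle calls. For strongly convex problems this factor is necessary at high accuracy as soon as $\zeta>0$. The exact rate for mild heterogeneity, $H_0<C\kappa^{20}$, is not settled here. It would also be useful to have a version of folded averaging with practical constants.

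## A Folded Averaging

We prove Lemma 1. Put $r=\|\bar p\|$ and $u=\langle h,\bar p\rangle/s\sim\mathcal N(0,r^2/s^2)$. By (5),

$$\hat u_k=M_k^2\operatorname{fold}\big((u+\eta_k)/M_k^2\big)\quad\text{with}\quad\mathbb E\eta_k^2\le M_k^{-2}.$$

Set $\eta_k=0$ for levels that are not executed, and let $V=\sum_k\eta_k^2$. Then $\mathbb EV\le2/\Gamma^2$.

**The scale is not too large.** Every executed level has $|\hat u_k|\le|u|+\sqrt V$. Since $M_k\to\infty$, the loop stops almost surely. Moreover,

$$\mathbb ES^2\le s^2\big(1+2\,\mathbb Eu^2+2\,\mathbb EV\big)\le2(r^2+s^2).\tag{10}$$

**The scale is rarely too small.** We claim that

$$\Pr(S<r/\Gamma)\le6/\Gamma.\tag{11}$$

As $S\ge s$, we may assume $r>\Gamma s$. Consider three events.

1. $V>1$. This has probability at most $2/\Gamma^2$.
2. $|u|<2r/(\Gamma s)$. This has probability at most $4/(\Gamma\sqrt{2\pi})\le1.6/\Gamma$.
3. For some $k$, the number $u$ lies within $2M_k$ of a nonzero multiple of $M_k^2$.

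For the third event, fix $M=M_k$. The intervals $((j-1)M^2+2M,\ jM^2+2M]$ with $j\ge1$ are disjoint and have length $M^2$. The event for this $k$ places $|u|$ in the rightmost part, of length $4M$, of one of them. The density of $|u|$ is nonincreasing, so this has probability at most $4/M$. Summing over $k$ gives at most $4/(\Gamma-1)$.

The three probabilities add up to at most $6/\Gamma$. Suppose none of the events occurs. We have $\hat u_\ell=u+\eta_\ell-jM_\ell^2$ for some integer $j$. The stopping rule gives $|u-jM_\ell^2|\le M_\ell+1\le2M_\ell$, so $j=0$. Hence $|\hat u_\ell|\ge|u|-1\ge r/(\Gamma s)$, which proves (11).

**The estimate.** For all real $z$ and $\eta$,

$$|\operatorname{fold}(z+\eta)-z|^2\le9\eta^2+9z^2\,\mathbf 1\{|z|>\tfrac14\}.\tag{12}$$

Indeed, if $|z|>\frac14$, the error is at most $\frac12+|z|\le3|z|$. If $|z|\le\frac14\le|\eta|$, it is at most $\frac34\le3|\eta|$. Otherwise no wrapping occurs and the error is $|\eta|$.

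Let $y=U\bar p$, which is independent of $S$. Each $y_j$ is a sum with independent random signs, so $\mathbb Ey_j^4\le3(\mathbb Ey_j^2)^2$. Also $\mathbb Ey_j^2\le2r^2/d$ and $\sum_jy_j^2=r^2$. Thus $\sum_j\mathbb Ey_j^4\le6r^4/d$.

Apply (12) to $z=y_j/\Delta$, and use (5) and $y_j^2\mathbf 1\{|y_j|>\Delta/4\}\le16y_j^4/\Delta^2$. This gives

$$\mathbb E\big[\|\hat p-\bar p\|^2\,\big|\,S\big]\le\frac{9S^2}{\Gamma^2}+9\min\Big\{r^2,\frac{96r^4}{\Gamma^4S^2}\Big\}.$$

When $S\ge r/\Gamma$, the minimum is at most $96r^2/\Gamma^2$. By (10), (11) and $s_+=S/\Gamma$,

$$\mathbb E\big[\|\hat p-\bar p\|^2+s_+^2\big]\le\Big(\frac{20+864}{\Gamma^2}+\frac{54}\Gamma\Big)(r^2+s^2)\le\frac{r^2+s^2}{20}.$$

**Rounds.** Level $k$ takes at most $66\cdot2^k\tau_n$ rounds, and step 4 takes at most $66\tau_n$. The total is at most $66\cdot2^{\ell+1}\tau_n=12\tau_n\log_2M_\ell$.

If $\ell=0$, then $M_\ell=\Gamma$. If $\ell\ge1$, then $M_\ell=M_{\ell-1}^2<\hat u_{\ell-1}^2\le(S/s)^2$. In both cases $M_\ell\le\Gamma(S/s)^2=\Gamma^3(s_+/s)^2$, which gives the stated bound. ∎

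## B Convex and Non-Convex Cases

We prove Theorem 3. In both cases we make a single run in folded mode. If it is about to exceed $420\tau_nN$ messages, we stop and output $x_0$. We show below that the run without this rule has $\mathbb Es_N^2\le4s_0^2$. By Lemma 1 and Markov's inequality, the rule is then triggered with probability at most $4^{1-N}$.

**Convex case.** Run one stage of radius $R_0$ with $s_0=R_0$ and $N=\lceil12\sqrt{LR_0^2/\epsilon}\rceil$, and output $x_N$. By (9), the error is at most $\epsilon/2$, we have $\mathbb Es_N^2\le4s_0^2$, and $NB=O(N+\sigma^2R_0^2/(n\epsilon^2))$. The stopping rule adds at most $4^{1-N}LR_0^2/2\le4^{1-N}N^2\epsilon/288\le\epsilon/2$.

**Non-convex case.** Take $\alpha_t=1$ and $\gamma_t=\gamma=\frac1{4L}$, so that $x_t=y_t=v_t$. Let

$$N=\Big\lceil\frac{96LF_0}\epsilon\Big\rceil,\qquad s_0^2=\frac{F_0}L,\qquad\nu^2=\frac{16LF_0}N,\qquad B=\max\Big\{1,\Big\lceil\frac{\sigma^2}{n\nu^2}\Big\rceil\Big\}.$$

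Write $G_t=\mathbb E\|\nabla f(x_t)\|^2$. We use (6), smoothness and

$$-\langle\nabla f(\tilde v_t),\nabla f(x_t)\rangle\le-\tfrac12\|\nabla f(x_t)\|^2+\tfrac12L^2\|\bar e_t\|^2$$

to obtain

$$\mathbb Ef(\tilde v_{t+1})\le\mathbb Ef(\tilde v_t)-\frac\gamma2G_t+\frac L8E_t+\frac{L\gamma^2}2(G_t+\nu^2).$$

By Lemma 4, the quantity $\Xi_t=\mathbb Ef(\tilde v_t)-\inf f+LE_t$ therefore satisfies $\Xi_{t+1}\le\Xi_t-\frac\gamma4G_t+L\gamma^2\nu^2$. Summing gives $\Xi_N+\frac\gamma4\sum_{t<N}G_t\le3F_0$.

Hence $\mathbb Es_N^2\le3s_0^2$. A uniformly random $x_{\rm out}\in\{x_0,\dots,x_{N-1}\}$ has $\mathbb E\|\nabla f(x_{\rm out})\|^2\le48LF_0/N\le\epsilon/2$. The stopping rule adds at most $4^{1-N}\cdot2LF_0\le4^{1-N}N\epsilon/48\le\epsilon/2$. Finally, $NB=O(N+\sigma^2LF_0/(n\epsilon^2))$. ∎

## C Lower Bound

We prove Theorem 6 with $x_0=0$. The notation is local to this appendix. Put

$$\lambda=\sqrt{26/\kappa}\le\tfrac12,\qquad q=1-\lambda,\qquad c=\frac1{6\kappa},\qquad\rho=\frac{c^2}4,\qquad M=\Big\lceil\frac{6T}{\tau_m}\Big\rceil.$$

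Fix an integer $J>2M$ with $(1-\rho^2)(1-q^{2(J-2M)})\ge\frac12$. A point $x$ consists of blocks $x^{(1)},\dots,x^{(J)}\in\mathbb R^{d_0}$. The block dimension $d_0$ is chosen last.

### C.1 Building Blocks

Let $\beta$ be the odd $C^2$ function whose derivative is $1$ on $[0,1]$, $\cos^2\frac{\pi(t-1)}4$ on $[1,3]$, and $0$ on $[3,\infty)$. Then $|\beta|\le2$, $0\le\beta'\le1$ and $|\beta''|\le1$. Define

$$\beta_c(t)=c\beta(t/c),\qquad\psi=\beta-\beta_c,\qquad\vartheta(t)=2|t-\beta(t)|+2c\,|t-\beta_c(t)|,$$

$$\phi(a,b)=-\beta(a)\beta(b)+\beta_c(a)\beta_c(b)+\vartheta(a)+\vartheta(b).$$

Both $\psi$ and $\vartheta$ vanish on $[-c,c]$. Also $|\psi|\le2$ and $|\psi'|\le1$.

**Lemma 8.** *The function $\phi$ is $C^2$ and has the following properties.*

1. *$-I\preceq\nabla^2\phi\preceq5I$, and $|\partial_a\phi|,|\partial_b\phi|\le5$.*
2. *$\phi(a,b)=\vartheta(a)-\psi(a)\,b$ whenever $|b|\le c$.*
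3. *$\nabla\phi(1,q)=(2c-q,\ 2c-1)$.*

*Proof.* We have $\vartheta''(a)=2|\beta''(a)|+2|\beta''(a/c)|$, and the two terms have disjoint supports. Hence

$$\partial_a^2\phi=-\beta''(a)\beta(b)+\beta''(a/c)\beta(b/c)+\vartheta''(a)\in[0,4],$$

and likewise for $\partial_b^2\phi$. The mixed derivative is a difference of two numbers in $[0,1]$. This gives the Hessian bounds. Each first derivative is at most $4+4c$ in absolute value. Claims 2 and 3 follow by substitution, using $3c\le q\le1$. ∎

Let $\Pi(y)=g(c\|y\|)\,y$ on $\mathbb R^{d_0}$, where $g(t)=\beta(t)/t$ and $g(0)=1$. This map is the identity for $\|y\|\le1/c$, and $\|\Pi(y)\|\le2/c$ everywhere. Its Jacobian is symmetric with eigenvalues $g$ and $\beta'$, which lie in $[0,1]$.

The second derivative of $\Pi$ along a unit vector has norm at most $c(3|g'|+t|g''|)$, where $t=c\|y\|$. This is at most $6c$, because $g'=0$ for $t\le1$, $tg'=\beta'-g$ and $tg''=\beta''-2g'$.

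### C.2 The Objective

Let $u_1,\dots,u_J$ be independent uniform unit vectors in $\mathbb R^{d_0}$. Let $x^{(0)}=u_0$ be a fixed unit vector, which is not a variable. With $r_k=q^{k-1}$, put

$$a_k=\langle u_{k-1},\Pi(x^{(k-1)}/r_k)\rangle,\qquad b_k=\langle u_k,\Pi(x^{(k)}/r_k)\rangle,$$

$$f(x)=\sum_{k=1}^J\Big[r_k^2\,\phi(a_k,b_k)+\frac{q-2c}2\|x^{(k-1)}\|^2+\frac{1-2c}{2q}\|x^{(k)}\|^2\Big].$$

We call $r_k^2\phi(a_k,b_k)$ the $k$-th *link*.

**Lemma 9.** *The function $f$ is $13$-smooth and $\frac{13}\kappa$-strongly convex. Its minimizer is given by $x_\star^{(k)}=q^ku_k$.*

*Proof.* By Lemma 8 and the chain rule, the Hessian of a link lies between $-(1+30c)I$ and $(5+30c)I$ on its two blocks.

A block $k<J$ meets two links, and the quadratic terms give it curvature in $[2+\lambda^2-6c,\ \frac52]$. Block $J$ meets one link and has quadratic curvature in $[1+\lambda-4c,\ 2]$. Thus

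$$\tfrac{13}\kappa I\preceq(\lambda^2-66c)I\preceq\nabla^2f\preceq(12.5+60c)I\preceq13I.$$

At the stated point, $(a_k,b_k)=(1,q)$ for all $k$, and $\Pi$ is locally the identity. By Lemma 8(3), every summand of $f$ has zero gradient there. ∎

### C.3 The Local Functions

Split the workers into $m$ groups of sizes $n_j\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$, so that $mn_j/n\in[\frac12,2]$. Draw independent vectors $\xi_k^j\sim\mathcal N(0,I/d_0)$. With $\Lambda=4m/\rho$, define the *shares*

$$w_k^j=u_k+\frac n{mn_j}\,\Lambda\Big(\xi_k^j-\frac1m\sum_{l=1}^m\xi_k^l\Big).$$

A worker $i$ in group $j$ receives

$$f_i(x)=f(x)-\sum_{k=1}^Jr_k^2\,\psi(a_k)\,\beta'(12b_k)\,\big\langle w_k^j-u_k,\ \Pi(x^{(k)}/r_k)\big\rangle.$$

We call the $k$-th subtracted term the $k$-th *mask*. Since $\sum_jn_j(w_k^j-u_k)=0$, the $f_i$ average to $f$. Call the instance *regular* if all $\|\xi_k^j\|\le2$. The probability of this tends to $1$ as $d_0\to\infty$.

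**Lemma 10 (Dissimilarity).** *A regular instance satisfies*

$$\|\nabla f_i(x)-\nabla f(x)\|\le O(m\kappa^{7/2})\min\{1,\|x-x_\star\|\}.$$

*Proof.* Regularity gives $\|w_k^j-u_k\|\le8\Lambda=128m/c^2$. By the product rule, the gradient of the $k$-th mask has norm at most

$$r_k\Big(\frac2c+\frac{48}c+2\Big)\|w_k^j-u_k\|=O(m\kappa^3)\,r_k.$$

This gradient vanishes when $|b_k|\ge\frac14$. If that holds for all $k$, there is nothing to prove. Otherwise let $k_0$ be the first index with $|b_{k_0}|<\frac14$. The sum over all masks is then $O(m\kappa^3)\,r_{k_0}/\lambda$.

Clearly $r_{k_0}\le1$. The function $b_{k_0}$ is $1/r_{k_0}$-Lipschitz and equals $q\ge\frac12$ at $x_\star$. Hence also $r_{k_0}\le4\|x-x_\star\|$. ∎

Define

$$\Omega_k=\big\{x:\ |\langle u_l,x^{(l)}\rangle|\le\rho\|x^{(l)}\|\ \text{ for all }l\ge k\big\},\qquad\mathcal B_k=(u_k,w_k^1,\dots,w_k^m).$$

The $\mathcal B_k$ are independent.

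**Lemma 11 (What a query reveals).** *For worker $i$ in group $j$ there is a differentiable function $f_i^{(k)}$, determined by $\mathcal B_1,\dots,\mathcal B_{k-1}$ and $w_k^j$, such that $\nabla f_i=\nabla f_i^{(k)}$ on $\Omega_k$.*

*Proof.* The map $\Pi$ is radial and bounded by $2/c$. So on $\Omega_k$ we have $|b_l|\le c/2$ for $l\ge k$ and $|a_l|\le c/2$ for $l>k$. By Lemma 8(2), all links and masks with index $l>k$ vanish in a neighborhood of $\Omega_k$. In the same neighborhood, the $k$-th link minus the $k$-th mask equals

$$r_k^2\big[\vartheta(a_k)-\psi(a_k)\langle w_k^j,\Pi(x^{(k)}/r_k)\rangle\big].$$

Define $f_i^{(k)}$ by making these replacements at every $x$. ∎

**Lemma 12 (A missing share hides the direction).** *Let the point $X$ be a function of $\mathcal B_1,\dots,\mathcal B_{k-1}$ and of a fixed set of $m-1$ of the shares $w_k^j$. Then $\Pr(X\notin\Omega_k)\le2Je^{-d_0\rho^2/8}$.*

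*Proof.* For $l>k$, the vector $u_l$ is independent of $X$. The standard bound on spherical caps gives $\Pr(|\langle u_l,X^{(l)}\rangle|>\rho\|X^{(l)}\|)\le2e^{-d_0\rho^2/2}$.

For $l=k$, compare with the law $\Pr_0$ under which the summand $u_k$ is removed from the $m-1$ visible shares. Under $\Pr_0$ the same cap bound applies.

Multiply each visible share by $mn_j/n$. Given $u_k$, the rescaled shares are Gaussian under both laws, with covariance

$$\frac{\Lambda^2}{d_0}\Big(I_{m-1}-\frac1m\mathbf 1\mathbf 1^\top\Big)\otimes I_{d_0}\ \succeq\ \frac{\Lambda^2}{md_0}I.$$

The two means differ by a vector of squared norm at most $4m$. The likelihood ratio therefore has second moment at most $\exp(4m^2d_0/\Lambda^2)=e^{d_0\rho^2/4}$ under $\Pr_0$.

By Cauchy–Schwarz, the event for $l=k$ has probability at most $\sqrt2\,e^{-d_0\rho^2/8}$. A union bound over $l$ finishes the proof. ∎

### C.4 Proof of Theorem 6

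**Compressors.** In every round, each group is *heard* with probability $\delta$, independently of everything else. Its workers have $\mathcal C(v)=v$ if the group is heard and $\mathcal C(v)=0$ otherwise. This satisfies (2).

**Epochs.** Cut time into consecutive epochs. An epoch ends as soon as every group has been heard during it. In each epoch, pick a *late* group that is first heard in its last round.

The epoch lengths are independent. Let $z=\lfloor\ln m/\ln\frac1{1-\delta}\rfloor$, with $z=0$ if $\delta=1$. An epoch has length at most $z$ with probability $(1-(1-\delta)^z)^m\le1/e$. Since $m\ge2$, we have $z+1\ge\tau_m/3$.

So with probability at least $\frac12$, at least half of the first $M$ epochs have length at least $\tau_m/3$. These $M$ epochs then cover all $T$ rounds. Fix such an erasure pattern and the random seed of the algorithm. Both are independent of the instance.

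**A surrogate run.** In epoch $e$, answer the queries of the late group with $\nabla f_i^{(2e)}$, and all other queries with $\nabla f_i^{(2e-1)}$. In this run, everything before epoch $e$ is a function of $\mathcal B_1,\dots,\mathcal B_{2e-2}$. The late group is not heard until all queries of the epoch have been made. This has three consequences.

- A query of any other group in epoch $e$ is a function of $\mathcal B_1,\dots,\mathcal B_{2e-2}$ and of the $m-1$ shares of $u_{2e-1}$ held outside the late group.
- A query of the late group is a function of $\mathcal B_1,\dots,\mathcal B_{2e-1}$ and of one share of $u_{2e}$.
- The output is a function of $\mathcal B_1,\dots,\mathcal B_{2M}$.

By Lemma 12, these points lie in $\Omega_{2e-1}$, $\Omega_{2e}$ and $\Omega_{2M+1}$ respectively, except with total probability at most $2J(nT+1)e^{-d_0\rho^2/8}$. When they do, Lemma 11 and induction over the rounds show that the true run equals the surrogate run.

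Choose $d_0$ large, independently of the algorithm. Then, with probability greater than $\frac13$, the instance is regular and $x_{\rm out}\in\Omega_{2M+1}$. By averaging, there is a fixed regular instance with $\Pr(x_{\rm out}\in\Omega_{2M+1})\ge\frac13$.

**Error.** Put $\Sigma=q^2/(1-q^2)\ge\frac13$, so that $\|x_\star\|^2\le\Sigma$. By the choice of $J$, every $x\in\Omega_{2M+1}$ satisfies

$$\|x-x_\star\|^2\ge(1-\rho^2)\sum_{k=2M+1}^Jq^{2k}\ge\tfrac12q^{4M}\Sigma.$$

**Scaling.** Let $\varsigma=R/\sqrt\Sigma\le2R$, and replace each $f_i(x)$ by $\frac L{13}\varsigma^2f_i(x/\varsigma)$. This fixed rescaling does not affect the surrogate argument.

Lemma 9 now gives property 1. Lemma 10 together with $\mu\|x-x_\star\|\le\|\nabla f(x)\|$ gives property 2. Finally, $q\ge4^{-\lambda}$ for $\lambda\le\frac12$, so

$$\mathbb Ef(x_{\rm out})-f^\star\ge\frac13\cdot\frac\mu2\cdot\frac{R^2q^{4M}}2\ge\frac{\mu R^2}{12}\,e^{-29M/\sqrt\kappa}.$$

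This is property 3. ∎
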